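# THE COST OF NEAR UNIFORMITY IN STOCHASTIC DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Chen, Huang and Cheng replaced the uniformity assumption of Kleinberg's stochastic discrimination (SD) by near uniformity. This paper determines how much that relaxation can gain. We consider samples of arbitrary dimension, without ties in the first coordinate, on which decision stumps have a small boosting edge $\gamma$. A space of weak classifiers, each a union of at most $k$ rectangles with enrichment at least $\beta$, is assigned the cost $k/\beta$. In the worst case, exact uniformity at all but a fraction $\gamma^2$ of the points costs $\exp(\gamma^{-1/2+o(1)})$. So does near uniformity at every point, with tolerance $\rho\beta$ for a fixed $0<\rho<1/2$. Allowing both the tolerance and the exceptional points lowers the cost to $\exp(\gamma^{-1/3+o(1)})$, and no further. Using a recent bound on noise sensitivity, we also give linearly separable samples on which no space of cost $\exp(\gamma^{-o(1)})$ meets this tolerance at more than $1/2+o(1)$ of the points. SD with single stumps nevertheless classifies these samples accurately.

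*AMS subject classifications.* Primary 68T10; secondary 62H30, 68Q17.

*Key words and phrases.* Stochastic discrimination, near uniformity, boosting, lower bound, symmetrization.

**1. Introduction.** Stochastic discrimination (SD), due to Kleinberg (1990, 1996), builds a classifier by averaging many randomly drawn weak classifiers. Its theory rests on uniformity: among the weak classifiers with given coverage rates on the two classes, all points of one class must be covered equally often. Chen, Huang and Cheng (2003), hereafter CHC, realized SD with unions of rectangles and allowed the coverage probability of a point $q$ to be in error by an amount $\varepsilon(q)$. They called this near uniformity.

Accuracy has been derived from such assumptions, and methods for promoting them have been proposed. [See also Kleinberg (2000), Ho (2004) and Irle and Kauschke (2011).] Ho describes the practical conflict between uniformity and the strength and simplicity of the weak classifiers. We know of no earlier bounds on how severe this conflict must be in high dimension.

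The question can be put as follows. Suppose that the two coverage rates of each weak classifier differ by at least $\beta$. Theorem 1(a) of CHC shows that the expected discriminant at $q$ is within $\varepsilon(q)/\beta$ of its ideal value, 0 or 1. This settles the class of $q$ when $\varepsilon(q)\le\rho\beta$ for some $\rho<1/2$. We ask for this inequality at all but a fraction $\eta$ of the points. If each weak classifier uses at most $k$ rectangles, how small can the cost $k/\beta$ be?

We answer this for samples on which boosting is easy, namely those on which decision stumps have edge $\gamma$. There AdaBoost reaches training error $\eta$ with $O(\gamma^{-2}\log(1/\eta))$ stumps [Freund and Schapire (1997)]. As $\gamma\to0$, the *logarithm* of the least cost behaves as follows, in the worst case over dimensions and over samples without ties in the first coordinate.

| | $\eta=0$ | $\eta=\gamma^2$ |
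|---|---|---|
| $\rho=0$ | at least $c\gamma^{-1}$ | $\gamma^{-1/2+o(1)}$ |
| $\rho\in(0,1/2)$ fixed | of order $\gamma^{-1/2}$ | $\gamma^{-1/3+o(1)}$ |

The upper left entry is Kleinberg's assumption. The formulation of CHC permits both a tolerance and, through the dependence of $\varepsilon$ on $q$, exceptional points. Either alone gives the exponent $1/2$, and together they give $1/3$. Theorems 1 and 2 also interpolate between these entries. Theorem 3 shows that the cost is still exponential in a power of $1/\gamma$ for any fixed $\eta<1/2$.

The closest mathematical work concerns polynomials on the Boolean cube. Paturi (1992) treats approximation at every point. Alman and Williams (2015) and Srinivasan (2023) treat exact agreement at most points, the latter in positive characteristic. Alman, Chan and Williams (2016) obtained an exponent $1/3$ for a one-sided approximation of thresholds by combining sampling with Chebyshev polynomials. Our construction adapts these sampling ideas and the amplification method of Valiant (1984).

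The lower bounds must handle approximate values and exceptional points together. This is the main difficulty, since a few huge values spoil the averaging in the symmetrization of Minsky and Papert (1969). Lemma 5 gives a symmetrization that ignores the exceptional points altogether. Multiplying by a polynomial that vanishes on an error set goes back to Smolensky (1987) and Aspnes, Beigel, Furst and Rudich (1994). The averages of squares that we use also occur in Blekherman's theorem [see Lee, Prakash, de Wolf and Yuen (2016)]. We have not found the lemma itself in the literature.

Section 2 gives the definitions and constructs near uniform spaces. Section 3 proves the lower bounds and applies them to the accuracy of SD. Section 4 concludes.

**2. Near uniform spaces.** Throughout, $\rho_0\in(0,1/2)$ is fixed and $\gamma$ is sufficiently small in terms of $\rho_0$. The letters $c$ and $C$ denote positive constants that depend at most on $\rho_0$ and may change from line to line.

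2.1. *Definitions.* A *sample* $\mathbf T=\{T_1,T_2\}$ consists of two disjoint nonempty finite subsets of a Euclidean space, of sizes $n_1$ and $n_2$. We also write $\mathbf T$ for their union. We always assume that no two points share their first coordinate. Let $f$ be the indicator of class 1, and let $r(S,T_i)=|S\cap T_i|/n_i$.

A *rectangle* is a product of intervals, possibly degenerate or unbounded. A *stump* is a set $\{q:q_i\le s\}$ or its complement. The sample has *edge* $\gamma$ if there is a random stump $H$, taking finitely many values, such that $v(q)=\Pr(q\in H)$ is at least $1/2+\gamma$ on $T_1$ and at most $1/2-\gamma$ on $T_2$. By the minimax theorem this is the usual weak learning hypothesis for stumps.

A *space* $\mathbf M$ is a finite collection of unions of rectangles, with a probability $P_{\mathbf M}$ that charges every member. Let $k$ be the largest number of rectangles in a member. We require the *enrichment*
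$$\beta=\min_{S\in\mathbf M}|r(S,T_1)-r(S,T_2)|$$
to be positive, and we call $k/\beta$ the *cost*. The *base random variable* is
$$X(q,S)=\frac{\mathbb 1_S(q)-r(S,T_2)}{r(S,T_1)-r(S,T_2)},$$
and $\mu(q)=E_{\mathbf M}X(q,S)$. The level $t$ rule assigns $q$ to class 1 when the average of $X(q,S)$ over $t$ independent draws of $S$ is at least $1/2$. Its expected accuracy on $\mathbf T$ is denoted by $e(t,\mathbf T)$.

For $\mathbf x=(x_1,x_2)$, the *stratum* $\mathbf M_{\mathbf x}$ consists of the members with $r(S,T_i)=x_i$ for $i=1,2$. For $q\in T_i$, put
$$\varepsilon(q)=\max_{\mathbf x:\,\mathbf M_{\mathbf x}\ne\emptyset}\big|P_{\mathbf M}(q\in S\mid\mathbf M_{\mathbf x})-x_i\big|.$$
This is the least error allowed by the near uniformity assumption of CHC.

DEFINITION. $\mathbf M$ is *$\rho$-uniform at $q$* if $\varepsilon(q)\le\rho\beta$. It is *$(\rho,\eta)$-uniform* if this fails for at most $\eta|\mathbf T|$ points. Let $K(\gamma,\rho,\eta)$ be the supremum, over all dimensions and all samples with edge $\gamma$, of the least cost of a $(\rho,\eta)$-uniform space.

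CHC place further restrictions on $\mathbf M$, so our lower bounds apply to their spaces. Our constructions are existence results. They use a nonuniform $P_{\mathbf M}$ and are not produced by the sampler of CHC.

Write $\sigma=\log(1/\rho)$ and $\zeta=\log(1/\eta)$, allowing the value $\infty$. Theorems 1 and 2 concern the range
$$0\le\rho\le\rho_0,\qquad0\le\eta\le\gamma^2,\qquad\min(\sigma,\zeta)\le1/\gamma,\tag{1}$$
and the quantity
$$\Lambda=\min\big\{(\sigma/\gamma)^{1/2},\ (\zeta/\gamma)^{1/2},\ (\sigma\zeta/\gamma)^{1/3}\big\}.\tag{2}$$
Note that $c\gamma^{-1/3}\le\Lambda\le1/\gamma$.

2.2. *Spaces and linear combinations.* Let $\mathcal G(K)$ be the set of finite sums $\sum_jc_j\mathbb 1_{S_j}$ with $\sum_j|c_j|\le2K$, where each $S_j$ is a union of at most $K$ rectangles. Let $\mathcal G_0(K)$ consist of the sums in which, moreover, every rectangle is an intersection of at most $K$ stumps.

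LEMMA 1. *If $\mathbf M$ has cost at most $K$, then $\mu\in\mathcal G(K)$. Also $|\mu(q)-f(q)|\le\rho$ wherever $\mathbf M$ is $\rho$-uniform.*

PROOF. The first claim follows from the formula for $X$. The second follows by conditioning on the stratum, as in Theorem 1(a) of CHC. □

The converse takes more work, because near uniformity is imposed on each stratum separately. We arrange that there is only one stratum. We use the following theorem of Stromquist and Woodall (1985): given $m$ finite nonatomic measures on an interval and $b\in[0,1]$, some union of at most $m$ intervals carries the fraction $b$ of each measure.

LEMMA 2. *Let $\mathbf T$ have edge $\gamma$, let $K\ge2$ and $0\le\rho<1/2$, and let $g\in\mathcal G_0(K)$.*

(a) *If $|g-f|\le\rho/4$ on $\mathbf T$, there is a $(\rho,0)$-uniform space of cost at most $K^C$.*

(b) *If $0<\eta<1$ and $|g-f|\le\rho$ at all but $\eta|\mathbf T|/2$ points, there is a $(\rho,\eta)$-uniform space of cost at most $(K/(\gamma\eta))^C$.*

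PROOF. Call a quantity *polynomial* if it is at most a fixed power of $K$ in (a), or of $K/(\gamma\eta)$ in (b). Order the points by their first coordinate.

If one class has polynomial size, the space consisting of that class alone, written as a union of degenerate rectangles, is exactly uniform. We may therefore assume that both classes exceed any polynomial bound needed below.

*Step 1: correcting the means.* We modify $g$ so that its mean is 1 on $T_1$ and 0 on $T_2$. Let $m_1,m_2$ be the present means. In (a), replace $g$ by $(g-m_2)/(m_1-m_2)$, which is within $\rho$ of $f$.

In (b), divide $\mathbf T$ into at most $9/\eta$ consecutive blocks, each with at most $\eta|\mathbf T|/4$ points. For each class choose a block containing at least a fraction $\eta/9$ of it. Let $\Gamma$ be the union of the chosen blocks. If $v_i$ is the mean of $v$ on $\Gamma\cap T_i$, then $v_1-v_2\ge2\gamma$. Hence the equations
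$$r(\Gamma,T_1)(b_0+b_1v_1)=1-m_1,\qquad r(\Gamma,T_2)(b_0+b_1v_2)=-m_2$$
have a solution with $|b_0|,|b_1|\le CK/(\gamma\eta)$. Add $(b_0+b_1v)\mathbb 1_\Gamma$ to $g$. This changes at most $\eta|\mathbf T|/2$ values.

In both cases the new $g$ lies in $\mathcal G_0(K_1)$ with $K_1$ polynomial.

*Step 2: making the coefficients positive.* For $S=R_1\cup\dots\cup R_m$ we have
$$m-\mathbb 1_S=\sum_{l=1}^m\mathbb 1_{R_l^c}+\sum_{l=1}^m\mathbb 1_{R_l\cap(R_1\cup\dots\cup R_{l-1})}.$$
Apply this to each term of $g$ with a negative coefficient. We obtain $g+a_0=\sum_{j\ge1}a_j\mathbb 1_{S_j}$, where all $a_j\ge0$, $a_0\le2K_1^2$ and $\sum_{j\ge1}a_j\le4K_1^2$. Each $S_j$ is a union of at most $K_1$ rectangles.

Put $x_2=\lfloor n_2/2\rfloor/n_2\in[1/4,1/2]$. Choose $\beta\in[1/(16K_1^2),1/(8K_1^2)]$ so that $x_1=x_2+\beta$ is a multiple of $1/n_1$. Then
$$\pi=x_2+\beta g$$
is a convex combination of the $\mathbb 1_{S_j}$ and the indicators of the empty set and the whole space. Its sum over $T_i$ is the integer $x_in_i$.

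*Step 3: equalizing the rates.* Let $\mathcal S$ be the family of unions of at most $CK_1$ rectangles having rates exactly $(x_1,x_2)$. We claim that, on $\mathbf T$, the function $\pi$ is a convex combination of indicators of members of $\mathcal S$. By the separation theorem it suffices, given $\phi:\mathbf T\to\mathbb R$, to find $S\in\mathcal S$ with $\sum\phi\mathbb 1_S\ge\sum\phi\pi$.

Consider the three functionals given by summation against $\mathbb 1_{T_1}$, $\mathbb 1_{T_2}$ and $\phi$. By Carathéodory's theorem, they take the same values at $\pi$ as at a convex combination $\sum_{j=1}^4b_j\mathbb 1_{S_j}$ of four of the indicators in Step 2.

Identify the $l$th point of $\mathbf T$ with the cell $[l-1,l)$. Consider the sixteen measures with densities $\mathbb 1_{S_j}\psi$, where $\psi$ is one of $\mathbb 1_{T_1},\mathbb 1_{T_2},\phi^+,\phi^-$. Three applications of the Stromquist–Woodall theorem partition $[0,|\mathbf T|)$ into sets $I_1,\dots,I_4$. Each is a union of at most $C$ intervals, and $I_j$ carries the fraction $b_j$ of each measure. Let $h(q)$ be the average of $\sum_j\mathbb 1_{I_j}\mathbb 1_{S_j}$ over the cell of $q$. The three functionals agree at $h$ and $\pi$.

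At most $C$ cells are cut by the partition. Away from these, $h$ is the indicator of a union of at most $CK_1$ rectangles. In each class, the sum of $h$ over the cut cells is therefore an integer. Adjoin that many of the cut points of the class, choosing those with the largest $\phi$. Since $0\le h\le1$, the resulting set is the required $S$.

The claim provides a space with one stratum, enrichment $\beta$ and $P_{\mathbf M}(q\in S)=\pi(q)$. Thus $\varepsilon(q)=\beta|g(q)-f(q)|$, and the cost is at most $CK_1^3$. □

2.3. *Construction.* It remains to approximate $f$ by a member of $\mathcal G_0(K)$.

THEOREM 1. *Under* (1), $\log K(\gamma,\rho,\eta)\le C\Lambda\log(1/\gamma)$. *If the first term in* (2) *is the smallest, in particular if $\eta=0$, the factor $\log(1/\gamma)$ may be omitted.*

PROOF. We first enlarge the edge. Let $\ell=\lceil\Lambda/8\rceil\le1/(4\gamma)$. Let $U$ be the union of $2^\ell$ independent rectangles, each the intersection of $\ell$ independent copies of $H$. Then
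$$\Pr(q\in U)=\Phi(v(q)),\qquad\Phi(v)=1-(1-v^\ell)^{2^\ell}.$$
For $|v-1/2|\le1/(4\ell)$ we have
$$\Phi'(v)=2\ell(2v)^{\ell-1}(1-v^\ell)^{2^\ell-1}\ge c\ell.$$
Hence $z(q)=\Pr(q\in U)-\Phi(1/2)$ is at least $\gamma'$ on $T_1$ and at most $-\gamma'$ on $T_2$, where $\gamma'=c\Lambda\gamma\le1/2$.

Say that a function has *type* $(D,w)$ if it is a linear combination of products of at most $D$ factors $1-\mathbb 1_U$, with coefficients of total absolute value at most $w$. Different factors may involve different values of $U$. Under multiplication the $D$'s add and the $w$'s multiply. The function $z$ has type $(1,3)$. Since $\prod_i(1-\mathbb 1_{U_i})=1-\mathbb 1_{\cup_iU_i}$, a function of type $(D,w)$ with $D\ge1$ belongs to $\mathcal G_0(D2^\ell+w)$.

We also need a standard approximation. For $0<\delta\le1/2$ and $\rho>0$, there is a polynomial $A_\delta$ of degree $d\le C\sigma/\delta$ that maps $[-1,1]$ into $[0,1]$ and is within $\rho/4$ of $\mathbb 1_{\{s>0\}}$ for $\delta\le|s|\le1$. To obtain it, use Jackson's theorem to reach error $1/4$ with degree $C/\delta$. Then compose with the polynomial giving the probability of a majority of heads in $C\sigma$ tosses. Because $A_\delta$ is bounded on $[-1,1]$, its coefficients have total absolute value at most $C^d$.

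Suppose that $\Lambda=(\sigma/\gamma)^{1/2}$. Then $g=A_{\gamma'}(z)$ has type $(C\Lambda,e^{C\Lambda})$, and Lemma 2(a) finishes the proof.

In the other two cases, (2) gives $\zeta\le\Lambda$. Choose an integer $I\ge1$ as follows.

- If $\Lambda=(\zeta/\gamma)^{1/2}$, let $I$ be the least integer with $2^{1-I}<\gamma'$.
- Otherwise $\Lambda=(\sigma\zeta/\gamma)^{1/3}$, and then also $\sigma\le\Lambda$. Let $I=\lceil\log_2(2\Lambda/\zeta)\rceil$.

In both cases $\zeta2^I\le C\Lambda$.

For $1\le i\le I$, put $\omega_i=2^{-i}$ and $N_i=\lceil16\zeta4^i\rceil$. Let $z_i$ be the average of $N_i$ independent copies of $\mathbb 1_U-\Phi(1/2)$. By Hoeffding's inequality, $\Pr(|z_i(q)-z(q)|>\omega_i/4)\le2\eta^2$. As $2I\eta^2\le\eta/2$, the copies can be fixed so that
$$|z_i(q)-z(q)|\le\omega_i/4\qquad(1\le i\le I)\tag{3}$$
at all but $\eta|\mathbf T|/2$ points.

Let $B_i$ and $B_i^+$ be the polynomials in $z_i$ that interpolate $\mathbb 1_{\{|z_i|\le\omega_i\}}$ and $\mathbb 1_{\{z_i>\omega_i\}}$ at the possible values of $z_i$ in $[-4\omega_i,4\omega_i]$. These values have spacing $1/N_i$, so the degrees are at most $d_i=\lceil8\omega_iN_i\rceil\le C\zeta2^i$. The $j$th differences of a 0–1 sequence are bounded by $2^j$. Newton's formula therefore shows that both polynomials have type $(d_i,(CN_i)^{d_i})$. Define
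$$g=\sum_{i=1}^IB_1\cdots B_{i-1}B_i^++B_1\cdots B_I\,A_\delta\Big(\frac z{2\omega_I}\Big),\qquad\delta=\min\Big\{\frac12,\frac{\gamma'}{2\omega_I}\Big\},$$
omitting the last term when $\Lambda=(\zeta/\gamma)^{1/2}$.

Consider a point satisfying (3). We have $|z_1|\le4\omega_1$, and $|z_{i-1}|\le\omega_{i-1}$ implies $|z_i|\le4\omega_i$. So the interpolation is valid up to and including the first $i$ with $|z_i|>\omega_i$.

If there is such an $i$, then $B_i=0$ removes all later terms. Moreover $z_i$ has the sign of $z$, so $g=f$.

If there is none, then $\gamma'\le|z|\le2\omega_I$. This is impossible for the first choice of $I$. For the second choice it gives $|g-f|\le\rho/4$.

Finally, $\sum_id_i\le C\Lambda$. When $A_\delta$ is present, its degree is at most $C\sigma(1+\zeta/(\Lambda^2\gamma))\le C\Lambda$. Also $N_i$ and $1/\omega_I$ are at most $\gamma^{-C}$. Thus $g$ has type $(C\Lambda,\gamma^{-C\Lambda})$. Lemma 2(b) applies, and $1/\eta\le e^\Lambda$. □

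**3. Limits on the performance of SD.** This section shows that the construction is essentially best possible.

3.1. *The examples.* Let $p=\lceil\gamma^{-3}\rceil$. Let $\nu$ be a symmetric distribution on finitely many nonzero integers, and let $\alpha$ satisfy $2\gamma\le\alpha|j|\le1/2$ on the support of $\nu$.

Draw $J$ from $\nu$. Given $J=j$, let $q_1,\dots,q_p$ be independent Bernoulli$(1/2+\alpha j)$ variables. Let the first coordinate $q_0$ be uniform on $[0,1]$ and independent of the rest. The point $q=(q_0,\dots,q_p)$ belongs to class 1 if $J>0$ and to class 2 otherwise. We write $\mathbb P$ for this law.

Call $q$ *regular* if the average of $q_1,\dots,q_p$ is at least $1/2+\gamma$ in class 1, or at most $1/2-\gamma$ in class 2. By Hoeffding's inequality, this fails with probability at most $e^{-2/\gamma}$.

Our sample $\mathbf T$ consists of $N$ independent points from each class, conditioned to be regular. It is linearly separable. The stump $\{q_i>1/2\}$, with $i$ uniform on $\{1,\dots,p\}$, shows that it has edge $\gamma$.

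LEMMA 3. *Fix $K$, $\rho$ and $\delta>0$. Almost surely, for all large $N$ and all $g\in\mathcal G(K)$, the fraction of points of $\mathbf T$ with $|g-f|>\rho$ is at least*
$$\mathbb P(|g-f|>\rho+\delta)-\delta-e^{-2/\gamma}.$$

PROOF. Let $\psi$ rise linearly from 0 at $\rho$ to 1 at $\rho+\delta$, and be constant elsewhere. Fix one of the finitely many regular patterns $(q_1,\dots,q_p)$. As a function of $q_0$, $\psi(|g-f|)$ has total variation at most $4K^2/\delta$. By the Glivenko–Cantelli theorem, the sample averages of $\psi(|g-f|)$ converge uniformly in $g$. Conditioning on regularity changes their limit by at most $e^{-2/\gamma}$. □

3.2. *Reduction to one variable.* A *random $a$-restriction* fixes $q_0$ at a uniform value. Independently, it leaves each other coordinate free with probability $a$ and otherwise sets it to a fair bit.

We use the switching lemma of Håstad (1986), in the form given by O'Donnell (2014), Section 4.4. After such a restriction, a disjunction of conjunctions of at most $w$ literals has decision tree depth at least $D$ with probability at most $(5aw)^D$. Put $c_0=e^{-7}/150$.

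LEMMA 4. *Let $L\ge1$, $a\le c_0/L$ and $g\in\mathcal G(e^L)$. With probability at least $1-4e^{-4L}$, the restricted $g$ is within $e^{-2L}$, at all 0–1 values of the free coordinates, of a polynomial of degree at most $L$.*

PROOF. Write $g=\sum c_S\mathbb 1_S$. Once $q_0$ is fixed, each $S$ is a disjunction of at most $e^L$ conjunctions. The probability that some conjunction with more than $30L$ literals is not made false is at most $e^L(3/4)^{30L}\le e^{-7L}$. The disjunction of the other conjunctions has depth at least $\lceil L\rceil$ with probability at most $e^{-7L}$.

If neither event occurs, the restricted $\mathbb 1_S$ is a polynomial of degree at most $L$. The sum of $|c_S|$ over the remaining $S$ has expectation at most $4e^{-6L}$. Discard those terms and apply Markov's inequality. □

The next lemma is the main tool. For even $n$ and $y\in\{0,1\}^n$, put $j(y)=\sum_iy_i-n/2$.

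LEMMA 5. *Let $1\le W\le n/4$ be an integer, and let $Q$ be a polynomial of degree at most $D$ on $\{0,1\}^n$. Suppose that $B\subset\{0,1\}^n$ satisfies*
$$|B|<\frac{2W}n\,e^{-4W^2/n}\binom n{n/2}.\tag{4}$$
*Then there is a polynomial $P$ in one variable, of degree at most $D$, such that for each integer $|j|\le W$ the value $P(j)$ is a convex combination of the values $Q(y)$ with $j(y)=j$ and $y\notin B$.*

PROOF. Put $d=n/2-W$. Consider the homogeneous multilinear polynomials $h$ of degree $d$ that satisfy $\sum_i\partial h/\partial y_i=0$. They form a vector space of dimension at least
$$\binom nd-\binom n{d-1}=\frac{2W+1}{n/2+W+1}\binom nd\ge\frac{2W}n\,e^{-4W^2/n}\binom n{n/2}.$$
The last step uses
$$\binom n{n/2}\Big/\binom nd=\prod_{i=1}^W\Big(1+\frac{2i-1}{n/2-i+1}\Big)\le e^{4W^2/n}.$$
By (4), some nonzero $h$ in this space vanishes on $B$.

By homogeneity, $h(y)=0$ when $y$ has fewer than $d$ ones. The differential equation says that $h$ is invariant under translation along $\mathbf 1=(1,\dots,1)$. Hence $h(\mathbf 1-y)=h(-y)=\pm h(y)$, and $h$ also vanishes when $y$ has fewer than $d$ zeros.

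Let $A_0(j)$ and $A_1(j)$ be the averages of $h^2$ and $Qh^2$ over $\{y:j(y)=j\}$. The average of a product of $s$ distinct variables is $\binom{n/2+j}s/\binom ns$. So $A_0$ and $A_1$ are polynomials in $j$, of degrees at most $2d$ and $2d+D$.

Both vanish at the $2d$ integers with $W<|j|\le n/2$. Since $h\ne0$, the polynomial $A_0$ is not identically zero. These integers are therefore all its roots, they are simple, and $A_0$ divides $A_1$.

Take $P=A_1/A_0$. For $|j|\le W$, $P(j)$ is the average of $Q$ over $\{y:j(y)=j\}$ with weights proportional to $h^2$. These weights vanish on $B$. □

We also need two estimates in one variable. The first is of the type used for approximate degree [cf. Paturi (1992)]. The second adapts the classical device of compressing a set into an interval.

LEMMA 6. (a) *Let $G\ge1$ and $W\ge8G$ be integers. If $F$ has degree at most $W$ and $F(0)=1$, then $|F(j)|\ge e^{-8G}$ for some integer $j$ with $G\le|j|\le W$.*

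(b) *Let $F$ have degree at most $D$, where $D\ge1$ is an integer, and let $F(0)=0$. For $0<\delta\le1$, the set $A=\{s>0:\delta\le F(s)\le2\}$ satisfies $\int_Ads/s<\log(15D^2/\delta)$.*

PROOF. (a) Choose an odd $m\in[W/(4G),W/(2G)]$, and let $\mathcal T_m$ be the Chebyshev polynomial. Put
$$Z(s)=\Big(\frac{W\,\mathcal T_m(s/W)}{ms}\Big)^{2G}\prod_{l=1}^{G-1}\Big(1-\frac{s^2}{l^2}\Big).$$
This is a polynomial of degree less than $W$. It equals 1 at 0 and vanishes at the integers $0<|j|<G$. For $G\le|j|\le W$,
$$|Z(j)|\le\frac{(4G)^{2G}}{((G-1)!)^2j^2}\le\frac{G^2(4e)^{2G}}{j^2},$$
and these bounds sum to at most $e^{8G}$. Since $FZ$ has degree less than $2W$,
$$\sum_{|j|\le W}(-1)^j\binom{2W}{W+j}F(j)Z(j)=0.$$
Isolating the term $j=0$, which has the largest binomial coefficient, proves (a).

(b) Put $b=15/\delta$ and suppose that the integral is at least $\log(bD^2)$. The set $A$ is compact and does not contain 0. Let $s_0=\min A$. For $1\le i\le D$, choose $s_i\in A$ so that the integral over $A\cap[s_0,s_i]$ equals $\log(bi^2)$. Then $s_i/s_0\ge bi^2$, and $s_l/s_i\ge l^2/i^2$ for $l>i\ge1$.

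The Lagrange weights for evaluation at 0 are $w_i=\prod_{l\ne i}(1-s_i/s_l)^{-1}$. For $i\ge1$,
$$|w_i|\le\frac1{bi^2-1}\prod_{\substack{1\le l\le D\\l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac1{bi^2-1}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{bi^2-1}.$$
Hence $\sum_{i\ge1}|w_i|<4/b$. Since all the weights sum to 1 and $F(0)=0$,
$$\delta\le F(s_0)=\Big|\sum_{i\ge1}w_i\big(F(s_i)-F(s_0)\big)\Big|\le8/b<\delta,$$
a contradiction. □

3.3. *Few exceptional points.* We can now match Theorem 1. Put $\rho_1=(\rho_0+1/2)/2$.

THEOREM 2. *Under* (1), *there is a linearly separable sample with edge $\gamma$, dimension $\lceil\gamma^{-3}\rceil+1$ and $n_1=n_2$ on which every $(\rho,\eta)$-uniform space has cost greater than $e^{c\Lambda}$. Consequently*
$$c\Lambda\le\log K(\gamma,\rho,\eta)\le C\Lambda\log(1/\gamma).$$

PROOF. Let $L=\kappa\Lambda$, where the constant $\kappa\in(0,1)$ is chosen below. Define
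$$\sigma_1=\min(\sigma,L),\quad\zeta_1=\min(\zeta,L),\quad\tilde\rho=e^{-\sigma_1},\quad\tilde\eta=e^{-\zeta_1},\quad G=\lceil\sigma_1\rceil.$$
For small $\gamma$ we have $\rho\le\tilde\rho\le\rho_0$, $\eta\le\tilde\eta\le\gamma^2$ and $G\le\min(3\sigma_1,2L)$.

The number $\rho'=\tilde\rho+2e^{-2L}$ is at most $\min(\rho_1,3\tilde\rho)$. Therefore
$$\theta=\frac{4\rho'}{1+4\rho'^2}\le\min\Big\{\frac{4\rho_1}{1+4\rho_1^2},\,12e^{-\sigma_1}\Big\}\le e^{-c\sigma_1}.$$
Fix an integer $b$, depending only on $\rho_0$, such that $\theta^b<e^{-8G}$. Put
$$W=\lceil(2b+16)L\rceil,\qquad n=2\lceil20W^2/\zeta_1\rceil,\qquad\alpha=2\gamma/G,\qquad a=\alpha n.$$
Then $8G\le W\le n/4$ and $4W^2/n\le\zeta_1/10$.

From (2) and $\Lambda\le1/\gamma$ we get
$$\gamma\Lambda^3\le\min(\sigma,\Lambda)\min(\zeta,\Lambda)\le\sigma_1\zeta_1/\kappa^2.$$
Thus $aL\le C\gamma L^3/(\sigma_1\zeta_1)\le C\kappa$. Choose $\kappa$ so that $aL\le c_0$. This also gives $n=aG/(2\gamma)\le1/\gamma$.

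Use the example of Section 3.1 with this $\alpha$ and with $\nu$ uniform on $G\le|j|\le W$. We claim that
$$\mathbb P(|g-f|>\tilde\rho+e^{-2L})>3\tilde\eta\qquad\text{for every }g\in\mathcal G(e^L).\tag{5}$$

Suppose that (5) fails for some $g$. Take a random $a$-restriction, and set each free coordinate equal to an independently and uniformly chosen coordinate of $y\in\{0,1\}^n$. This defines a random map $y\mapsto q(y)$. If $j(y)=j$ lies in the support of $\nu$, then $q(y)$ has exactly the law of $q$ given $J=j$, because
$$(1-a)/2+a(1/2+j/n)=1/2+\alpha j.$$

Let $B$ consist of the $y$ with $G\le|j(y)|\le W$ and $|g(q(y))-\mathbb 1_{\{j(y)>0\}}|>\tilde\rho+e^{-2L}$. Then $E|B|\le6W\tilde\eta\binom n{n/2}$. By Markov's inequality and Lemma 4, some outcome satisfies both
$$|B|\le12W\tilde\eta\binom n{n/2}$$
and $|g(q(y))-Q(y)|\le e^{-2L}$ for all $y$, where $Q$ has degree at most $L$.

Since $6n\le6/\gamma<\tilde\eta^{-9/10}$, condition (4) holds. Lemma 5 gives a polynomial $P$ of degree at most $L$ with
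$$|P(j)-\mathbb 1_{\{j>0\}}|\le\rho'\qquad(G\le|j|\le W).$$
Now put
$$F(s)=\Big(1-\frac{(P(s)-P(-s))^2}{1+4\rho'^2}\Big)^b.$$
This polynomial has degree at most $W$ and $F(0)=1$. At the integers $G\le|j|\le W$ it satisfies $|F(j)|\le\theta^b<e^{-8G}$. This contradicts Lemma 6(a) and proves (5).

Apply Lemma 3 with tolerance $\tilde\rho$ and $\delta=e^{-2L}$. Both $\delta$ and $e^{-2/\gamma}$ are at most $\tilde\eta$. For large $N$, every $g\in\mathcal G(e^L)$ therefore has $|g-f|>\rho$ at more than $\eta|\mathbf T|$ points. Lemma 1 completes the proof. □

Theorems 1 and 2 give the table in Section 1. For its upper left entry, take $\sigma=\zeta=1/\gamma$ and use monotonicity.

3.4. *Many exceptional points.* One might hope to escape Theorem 2 by giving up a fixed proportion of the sample. We show that any proportion below one half is insufficient.

The proof uses one further result. Let $\chi$ be the indicator of the set where a polynomial of degree at most $d$ is nonnegative. Let $w$ be a uniform Boolean vector, and obtain $w'$ by flipping each coordinate independently with probability $\delta\le1/2$. Then
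$$\Pr(\chi(w)\ne\chi(w'))\le8d\sqrt\delta.\tag{6}$$
This is a consequence of the bound $8d\sqrt n$ on average sensitivity in the preprint OpenAI (2026). It is recorded as (1.16) in Chang, Slote, Tseng, Volberg and Zhang (2026). Theorems 1 and 2 do not depend on it.

THEOREM 3. *There is a linearly separable sample with edge $\gamma$, dimension $\lceil\gamma^{-3}\rceil+1$ and $n_1=n_2$ having the following property. For every $L\ge\log(1/\gamma)$, a space of cost at most $e^L$ is $\rho_0$-uniform at no more than a fraction*
$$\frac12+C\,\frac{\log L}{\log(1/\gamma)}\tag{7}$$
*of the points. In particular, for fixed $\eta<1/2$ and small $\gamma$,*
$$\log K(\gamma,\rho_0,\eta)\ge\gamma^{-c(1/2-\eta)}.$$

PROOF. Put
$$m=\lfloor\gamma^{-1/20}\rfloor,\quad W=m^2,\quad n=2m^4,\quad a=1/m,\quad\omega=m^{-12},\quad\alpha=a\omega/n.$$
Let $\nu(j)$ be proportional to $1/|j|$ on $m\le|j|\le W$. These choices satisfy the conditions of Section 3.1. We may assume that $L\le c_0m$, since otherwise (7) exceeds 1 for a suitable $C$.

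Fix $g\in\mathcal G(e^L)$, and let $\Pi=\mathbb P(|g-f|\le\rho_0+\gamma^2)$. We show that $\Pi$ is bounded by (7).

By Lemma 4 and averaging, we can fix an $a$-restriction and a polynomial $Q$ of degree at most $L$ in the free coordinates $w$ such that
$$\sum_j\nu(j)E_j\chi_j(w)\ge\Pi-4e^{-4L}.$$
Here $\chi_j$ is the indicator of $|Q-\mathbb 1_{\{j>0\}}|\le\rho_1$. Under $E_j$, the coordinates of $w$ are independent Bernoulli$(1/2+\omega j/n)$ variables. Note that $\chi_j$ has the form required in (6), with $d\le2L$.

Restrict a second time, leaving each coordinate of $w$ free with probability $\omega$ and otherwise setting it to a fair bit. Call this restriction $\xi$. Let $b_j(\xi)$ be the probability that $\chi_j=1$ when the remaining coordinates are independent Bernoulli$(\tau)$ variables, with $\tau=1/2+j/n$. Then $Eb_j=E_j\chi_j$.

We show that $b_j$ is usually near 0 or 1. Fill in $\xi$ twice independently, obtaining $w$ and $w'$. The pairs $(w_i,w_i')$ are independent. Each has the law of the following mixture:

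- with probability $\omega|2\tau-1|$, a fixed pair, either $(0,0)$ or $(1,1)$ according to the sign of $j$;
- otherwise, a fair bit and a copy flipped with probability $2\omega\tau(1-\tau)/(1-\omega|2\tau-1|)\le\omega$.

Condition on the positions of the fixed pairs and apply (6). This gives
$$E\min(b_j,1-b_j)\le2Eb_j(1-b_j)=\Pr(\chi_j(w)\ne\chi_j(w'))\le16m^{-5}.\tag{8}$$

Let $\mathcal E=\{j:b_j(\xi)>1/2\}$. By (8),
$$E\nu(\mathcal E)\ge\Pi-4e^{-4L}-16m^{-5}.$$
Now set each remaining coordinate equal to an independently and uniformly chosen coordinate of $y\in\{0,1\}^n$. Let $B$ consist of the $y$ with $j(y)\in\mathcal E$ and $\chi_{j(y)}=0$. By (8) again,
$$E|B|\le32m^{-3}\binom n{n/2}.$$
The right side of (4) is $e^{-2}m^{-2}\binom n{n/2}$, so (4) fails with probability at most $C/m$. Hence some outcome satisfies both (4) and $\nu(\mathcal E)\ge\Pi-C/m$.

For this outcome, Lemma 5 gives a polynomial $P$ of degree at most $L$ with $|P(j)-\mathbb 1_{\{j>0\}}|\le\rho_1$ for all $j\in\mathcal E$. Put
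$$F(s)=P(s)-P(-s),\qquad A=\{s>0:1-2\rho_1\le F(s)\le2\}.$$
If $j>0$ and both $j$ and $-j$ lie in $\mathcal E$, then $j\in A$. The set $A$ is a union of at most $2L$ intervals. By Lemma 6(b),
$$\sum_{j\in A,\ j\ge m}\frac1j\le\int_A\frac{ds}s+\frac{2L}m\le C\log L.$$
Since $\sum_{j=m}^W1/j\ge\log m$, it follows that $\nu(\mathcal E)\le1/2+C\log L/\log m$. This proves the bound on $\Pi$.

Finally, apply Lemma 3 with $K=e^{c_0m}$ and $\delta=\gamma^2$, and then Lemma 1. □

3.5. *Accuracies on training and test sets.* The preceding bounds have consequences for the classification rule itself. A near uniform space of moderate size must classify badly on these samples, although a very simple space classifies well.

THEOREM 4. (a) *Let $n_1=n_2$ and $\rho<1/2$, and suppose that every $(\rho,\eta)$-uniform space on $\mathbf T$ has cost greater than $e^L$. Then every $(\rho,\eta)$-uniform space with at most $k$ rectangles per member satisfies*
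$$e(t,\mathbf T)\le1/2+\eta+2kt\,e^{-L}.$$

(b) *The samples in Theorems 2 and 3 can be chosen so that the space of the $p$ equally likely stumps $\{q_i>1/2\}$, $1\le i\le p$, satisfies $e(t,\mathbf T)\ge1-e^{-\gamma^2t}$ for all $t$.*

PROOF. (a) Each stratum $\mathbf M_{\mathbf x}$, with its conditional probability, is itself a $(\rho,\eta)$-uniform space. Hence $|x_1-x_2|<ke^{-L}$ for every stratum.

Let $\mathbf M$ be $\rho$-uniform at $q$ and at $q'$. In each stratum their coverage probabilities differ by at most $|x_1-x_2|+2\rho\beta\le2ke^{-L}$. Since $X(q,S)$ is determined by the stratum and $\mathbb 1_S(q)$, the laws of $X(q,S)$ and $X(q',S)$ are within $2ke^{-L}$ in total variation.

The probabilities that the level $t$ rule assigns $q$ and $q'$ to class 1 thus differ by at most $2kte^{-L}$. Averaging over the two equally large classes, and allowing for the exceptional points, gives (a).

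(b) By symmetry, as $N\to\infty$ the rates of each stump converge to $1/2\pm\theta$ for a common $\theta\ge\gamma$. For large $N$, the quantity $2\theta(X(q,S)-1/2)$ for the $i$th stump is therefore within $\gamma/4$ of $q_i-1/2$. A regular point can then be misclassified only if the average of $t$ randomly chosen coordinates deviates from its mean by at least $3\gamma/4$ in the wrong direction. Hoeffding's inequality gives (b). □

The samples above are very large, but the obstruction also appears on test sets, whatever the size of the training set. The proof of Theorem 3 bounds $\mathbb P(|g-f|\le\rho_0)$ by (7) for every $g\in\mathcal G(e^L)$. Suppose that $\mathbf M$ is built in any way from a training set and has cost at most $e^L$, with $L\ge\log(1/\gamma)$. By Lemma 1, an independent test point drawn from $\mathbb P$ satisfies $|\mu-f|\le\rho_0$ with probability at most (7). Theorem 3(a) of CHC is a bound on $|\mu-f|$ at test points. It can thus be as small as $\rho_0$ for at most this expected fraction of them.

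**4. Conclusion.** For unions of rectangles on samples with edge $\gamma$, the relaxation of CHC gives a real gain. When a fraction $\gamma^2$ of the points may be exceptional, a fixed tolerance below $\beta/2$ lowers the worst-case cost from $\exp(\gamma^{-1/2+o(1)})$ to $\exp(\gamma^{-1/3+o(1)})$. No other way of generating or weighting such weak classifiers improves on this exponent. Since SD with stumps succeeds on our examples, an explanation of its success there must allow the expected discriminant to vary widely within each class.

Two quantitative questions remain. Theorems 1 and 2 differ by a factor $\log(1/\gamma)$, except when the first term of (2) is the smallest. For fixed $\eta\in(0,1/2)$, we have shown that $\log K(\gamma,\rho_0,\eta)$ lies between $\gamma^{-c(1/2-\eta)}$ and $\gamma^{-1/3+o(1)}$, but we have not determined the exponent.
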